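# The Complexity of a Bundle Method with Discarded Cutting Planes on Functions That Are Steep Outside the Initial Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the worst-case complexity, in unrestricted dimension, of Yarullin's proximal bundle method, which drops all cutting planes after each serious step. We fix the parameters of the method, bounds on the diameter of the initial level set and on the slope of the convex objective there, and a sufficiently small positive lower bound on the initial error. Outside the level set, subgradients may have norms up to $\zeta$. Known estimates give $O(\zeta^2\varepsilon^{-3})$ iterations for accuracy $\varepsilon$. We prove that the exact order is $\varepsilon^{-3}+\zeta^2\varepsilon^{-1}$. If the large subgradient norms have only $m$ orders of magnitude, the exact order is $\varepsilon^{-3}+\zeta^{2-2^{1-m}}\varepsilon^{-1}$, uniformly in $m$. The factor $\varepsilon^{-1}$ in the second term is caused by discarding: it disappears when one aggregate plane is kept.

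**Keywords:** Nondifferentiable optimization · Bundle methods · Mixed algorithms · Cutting planes · Null steps · Lower complexity bounds

## 1 Introduction

A bundle method keeps its main iteration points in the initial level set of the objective function. Its trial points may leave this set and reach places where the function is much steeper. For this reason, Yarullin's estimate for mixed bundle algorithms [1] contains two slopes: a bound $\eta$ on the level set and a bound $\zeta$ on a neighborhood containing the trial points. The ratio $\zeta/\eta$ can be arbitrarily large. With the other data fixed, the estimate of [1] has order $\zeta^2\varepsilon^{-6}\log(1/\varepsilon)$, and the analyses in [2–4] lead to $\zeta^2\varepsilon^{-3}$.

In this paper we find how far these estimates can be improved. Under the assumptions of Sect. 2, and in unrestricted dimension, we obtain matching upper and lower bounds of order
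$$\varepsilon^{-3}+\zeta^{2-2^{1-m}}\varepsilon^{-1},$$
where $m$ is the number of orders of magnitude among the large subgradient norms. The exponent of $\zeta$ thus runs through $1,3/2,7/4,\dots$, and quadratic growth requires $m\ge\log_2\log_2\zeta-O(1)$. We also show that carrying one aggregate plane over to each new main point reduces the complexity to $O(\varepsilon^{-3}+\zeta^{2-2^{1-m}})$.

## 2 Problem Setting

Consider a convex function $f:\mathbb R^n\to\mathbb R$, a starting point $z_0$, and an oracle returning $f(x)$ and a subgradient $s(x)\in\partial f(x)$. Write $L(y)=\{x:f(x)\le f(y)\}$ and $S=L(z_0)$. Let $x^*$ be a minimizer and $f^*=f(x^*)$. A point with $f(x)\le f^*+\varepsilon$ is an *$\varepsilon$-solution*.

Fix $\eta,\rho,\Delta>0$ and the parameters $\mu,\kappa>0$, $\theta,\sigma\in(0,1)$ of the method. For $\zeta\ge\max\{1,\eta\}$ and $m\in\{1,2,\dots,\infty\}$, let $\mathcal P_m(\zeta)$ consist of the problems, in all dimensions, that satisfy the following conditions.

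**(A1)** $\operatorname{diam}S\le\rho$, $f(z_0)-f^*\ge\Delta$, and all subgradients at points of $S$ have norm at most $\eta$.

**(A2)** $\|s(x)\|\le\zeta$ whenever $\operatorname{dist}(x,S)\le2\eta/\mu$.

**(A3)** Those norms in (A2) that exceed $\eta$ can be covered by $m$ intervals of the form $[Z,10Z]$.

For $m=\infty$, condition (A3) is omitted, and $\eta,\zeta$ are the two constants of [1, Corollary 1]. An example with $m=1$ is an $\eta$-Lipschitz convex function plus a large multiple of the distance to a closed convex set containing $S$ in its interior. Put
$$p_m=2-2^{1-m},\qquad p_\infty=2 .$$

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the seven fixed numbers. They never depend on $n,m,\zeta,\varepsilon$. We write $a_+=\max\{a,0\}$.

Our task is to find the worst-case number of iterations needed to obtain an $\varepsilon$-solution on $\mathcal P_m(\zeta)$. The upper bounds hold for every $\Delta>0$. For the matching lower bound we assume
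$$\Delta\le\min\{\eta^2/(16\mu),\ \mu\rho^2/196\}.\tag{1}$$

## 3 Minimization Method

We begin with the procedure $\pi(\bar x,\bar\xi,\theta,\mu)$ of [1], where $\bar x\in S$ and $\bar\xi>0$. The index of the main point is suppressed.

**Step 0.** Put $x=\bar x$.

**Step 1.** Put $i=0$, $\hat f_0(y)=f(x)+\langle s(x),y-x\rangle$ and $q(y)=\frac\mu2\|y-x\|^2$.

**Step 2.** Compute the minimizer $y_i$ of $F_i=\hat f_i+q$ and the number $\delta_i=f(x)-F_i(y_i)$.

**Step 3.** If $\delta_i\le\bar\xi$, return a point with the least value of $f$ among $x,y_0,\dots,y_i$.

**Step 4** (serious step). If $f(y_i)\le f(x)-\theta\delta_i$, replace $x$ by any $x'$ with $f(x')\le f(y_i)$ and return to Step 1.

**Step 5** (null step). Put $g_i=s(y_i)$, $\ell_i(y)=f(y_i)+\langle g_i,y-y_i\rangle$ and $\hat f_{i+1}=\max\{\hat f_i,\ell_i\}$. Replace $i$ by $i+1$ and return to Step 2.

An *iteration* is one execution of Step 2. A *cycle* consists of the iterations following one execution of Step 1, and $x$ is its *center*. A mixed algorithm chooses $x'$ by some relaxation method, whose own work is not counted.

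**Remark 1.** Kiwiel [2] proved an $O(\varepsilon^{-3})$ estimate for the proximal bundle method with a fixed proximal parameter. Díaz and Grimmer [3] obtained this order for a general class of models, which permits discarding after serious steps. Liao and Zheng [4] recently improved the dependence on the descent parameter and treated Hölder smoothness. In the nonsmooth case, these estimates multiply $\varepsilon^{-3}$ by the square of a bound on the subgradients, or on their variation, that covers all trial points. Here this factor has order $\zeta^2$. Liang and Monteiro [5] reach order $\varepsilon^{-2}$ with a different serious-step test, again with a squared Lipschitz constant.

Oracle lower bounds [6] cannot decide whether $\zeta$ is needed. On our classes, the subgradient method with normalized steps [7, 8] has complexity $O(\varepsilon^{-2})$ independently of $\zeta$. A lower bound must therefore follow the actual trial points of the bundle method.

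Lemmas 1 and 2 below are standard, and the summation in Theorem 2 follows [2, 3]. Lemma 3 uses the familiar device of moving toward a Slater point. Aggregate planes are classical [9, 10]. Misleading a greedy rule by nested rescaling goes back to Klee and Minty [11], although the construction in Lemma 4 is different. The term $\varepsilon^{-3}$ in Theorem 3 comes from an elementary adaptation of the maximum-of-coordinates example of [6]. The contribution here is the term containing $\zeta$.

We first estimate the length of a cycle with center $x\in S$. Put
$$E=f(x)-f^*\le\eta\rho,\qquad v_i=f(y_i)-\hat f_i(y_i).$$
Lemmas 1 and 3 and Theorem 1 remain valid, with the same proofs, if $\hat f_0$ is any convex function between the linearization in Step 1 and $f$.

The function $f$ is $\eta$-Lipschitz on $S$ and equals $f(z_0)$ on its boundary. Hence
$$\{y:\|y-z\|\le(f(z_0)-f(z))/\eta\}\subset S\qquad(z\in S).\tag{2}$$

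**Lemma 1.** *The numbers $\delta_i$ do not increase during a cycle, and*
$$q(y_i)\le\delta_i\le\frac{\eta^2}{2\mu},\qquad \|y_i-x\|\le\frac\eta\mu,\tag{3}$$
$$\delta_i\ge c_0E^2,\qquad c_0=\frac1{2(\eta\rho+\mu\rho^2)}.\tag{4}$$
*At a null step,*
$$v_i\ge(1-\theta)\delta_i,\qquad \delta_i-\delta_{i+1}\ge\frac{\mu v_i^2}{13\max\{\|g_i\|,\eta\}^2}.\tag{5}$$

*Proof.* The models increase, so $\delta_i\le\delta_0\le\|s(x)\|^2/(2\mu)$ and $\delta_{i+1}\le\delta_i$. Strong convexity gives
$$F_i(y)\ge F_i(y_i)+\tfrac\mu2\|y-y_i\|^2.\tag{6}$$
Taking $y=x$ proves (3). Evaluating $F_i\le f+q$ at $x+\lambda(x^*-x)$ gives $\delta_i\ge\lambda E-\mu\lambda^2\rho^2/2$ for $\lambda\in[0,1]$. The choice $\lambda=2c_0E$ proves (4).

The first inequality in (5) follows from $v_i=f(y_i)-f(x)+\delta_i+q(y_i)$ and the failure of the test in Step 4. Put $\gamma=\delta_i-\delta_{i+1}$. By (6), $\|y_{i+1}-y_i\|\le\sqrt{2\gamma/\mu}$. Since $F_{i+1}\ge\ell_i+q$ and $\|\nabla q(y_i)\|\le\eta$, we have
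$$\gamma\ge v_i-(\|g_i\|+\eta)\sqrt{2\gamma/\mu}.$$
Also $\gamma\le\frac\eta2\sqrt{2\gamma/\mu}$ by (3). Therefore $v_i\le\frac52\max\{\|g_i\|,\eta\}\sqrt{2\gamma/\mu}$, which proves (5). ∎

**Lemma 2.** *Let $\{e_i\}$ be nonnegative and nonincreasing, and let $a,b>0$. The inequality $e_i-e_{i+1}\ge a\max\{e_i,b\}^2$ holds for at most $1+2/(ab)$ indices.*

*Proof.* Each such index with $e_{i+1}>b$ increases $1/e_i$ by at least $a$, so there are at most $1/(ab)$ of them. Each such index with $e_i\le b$ decreases $e_i$ by at least $ab^2$, so there are again at most $1/(ab)$. At most one index satisfies $e_i>b\ge e_{i+1}$. ∎

Part (b) of the next lemma improves the usual quadratic count when no cut of small slope intervenes.

**Lemma 3.** *Let $\xi>0$ and consider the null steps of a cycle at which $\delta_i\ge\xi$.*

*(a) If $Z\ge\eta$, at most $CZ^2/\xi$ of them have $\|g_i\|\le Z$.*

*(b) If $Z\ge Y\ge2\eta$, any run of consecutive such steps, all with $\|g_i\|\ge Y$, contains at most $CZ^2/(Y\xi)$ steps with $\|g_i\|\le Z$.*

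*Proof.* By (3) we may assume $\xi\le\eta^2/(2\mu)$. The summand $1$ in Lemma 2 can then be absorbed in both estimates. Part (a) follows from (5) and Lemma 2 with $e_i=\delta_i$, $a=c/Z^2$ and $b=\xi$.

For (b), let the run consist of the steps $i_1\le i<i_2$, and put $e_i=\delta_i-\delta_{i_2}$. By (2), the ball about $x^*$ of radius $r=(f(z_0)-f^*)/\eta$ lies in $S$. Maximizing $\ell_j\le f$ over this ball gives $\ell_j(x^*)+r\|g_j\|\le f^*+r\eta$. Thus every cut of the run satisfies
$$\ell_j(x^*)\le f^*-H,\qquad H=\frac{\Delta Y}{2\eta}.$$

Fix $i$ in the run. Put $\lambda=v_i/(v_i+H)$ and $z=(1-\lambda)y_i+\lambda x^*$. For $i\le j<i_2$,
$$\ell_j(z)\le(1-\lambda)f(y_i)+\lambda(f^*-H)=(1-\lambda)\hat f_i(y_i)+\lambda f^*.$$
By convexity, $\hat f_i(z)$ obeys the same bound, and hence so does $\hat f_{i_2}(z)$. Adding $q$ and using its convexity, we obtain
$$e_i\le F_{i_2}(z)-F_i(y_i)\le\lambda\bigl(f^*+q(x^*)-F_i(y_i)\bigr)\le\frac{v_i}{H}\Bigl(\frac{\mu\rho^2}2+\frac{\eta^2}{2\mu}\Bigr).$$
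So $v_i\ge cYe_i$. Together with (5), this shows that each step of the run with $\|g_i\|\le Z$ satisfies
$$e_i-e_{i+1}\ge c(Y/Z)^2\max\{e_i,\xi/Y\}^2.$$
Lemma 2 completes the proof. ∎

**Theorem 1.** *Put $\xi_*=\min\{c_0\Delta^2/4,\ \mu\Delta^2/(8\eta^2)\}$. For a problem in $\mathcal P_m(\zeta)$, a cycle with $E>0$ has at most*
$$C(E^{-2}+\zeta^{p_m})$$
*iterations. If $\delta_0<\xi_*$, it has at most $CE^{-2}$ iterations.*

*Proof.* Suppose $\delta_i<\xi_*$. Then $E<\Delta/2$ by (4), so $f(z_0)-f(x)>\Delta/2$. Moreover, $\|y_i-x\|<\Delta/(2\eta)$ by (3). Hence $y_i\in S$ by (2), and $\|s(y_i)\|\le\eta$. Lemma 3(a), with $\xi=c_0E^2$, bounds the number of these null steps by $CE^{-2}$. This bound also absorbs the last iteration of the cycle.

It remains to count the initial null steps, for which $\delta_i\ge\xi_*$. For $m=\infty$, apply Lemma 3(a) with $Z=\zeta$. Let $m$ be finite.

Assign class $0$ to the steps with $\|g_i\|\le2\eta$. There are at most $C$ of them. If other steps occur, cover their norms by intervals $[Z_j,10Z_j]$, where $2\eta\le Z_1<\dots<Z_k\le\zeta$ and $k\le m$. The class of such a step is the largest $j$ with $Z_j\le\|g_i\|$. Let $n_j$ be one plus the number of steps of class at most $j$.

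For $l<j$, the steps of class at most $l$ divide the remaining steps into at most $n_l$ runs. Apply Lemma 3(b) to each run with $Y=Z_{l+1}$ and $Z=10Z_j$. For some constant $C_1\ge1$, this yields
$$n_j\le C_1A_jZ_j^2,\qquad A_j=\min_{0\le l<j}\frac{n_l}{Z_{l+1}}.$$
Since $A_j\ge A_k$, it follows for $j<k$ that
$$A_{j+1}Z_{j+1}\le n_j\le C_1(A_jZ_j)^2/A_k.$$
The numbers $X_j=C_1A_jZ_j/A_k$ therefore satisfy $X_{j+1}\le X_j^2$. Here $X_1=C_1n_0/A_k$ and $X_k=C_1Z_k$. Consequently $A_k\le C_1n_0Z_k^{-2^{1-k}}$, and
$$n_k\le C_1^2n_0Z_k^{p_k}\le C\zeta^{p_m}.\qquad∎$$

We now show that all these exponents are attained. The next lemma gives linear inequalities with almost parallel normals. If one repeatedly adds the most violated inequality and projects the origin onto all those collected, every inequality has to be added.

**Lemma 4.** *Let $\alpha\le1$ be an integer power of two, $1\le m\le\infty$, and $W\ge5\cdot2^{12}\alpha^{-2}$. There are an integer $N$ with*
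$$2^{-27}\alpha^4W^{p_m}\le N\le W^2$$
*and affine functions of $\omega=(\tau,u)\in\mathbb R\times\mathbb R^N$,*
$$\chi_j(\omega)=w_j(b_j-\tau-\langle a_j,u\rangle),\qquad 1\le j\le N,$$
*with the following properties.*

*(i) $1\le w_j\le W$, $b_j\le2$ and $\|a_j\|\le3\alpha$. The numbers $w_j$ are covered by at most $m$ intervals $[w,5w]$.*

*(ii) For $1\le j\le N+1$, the point $\omega_j$ of least norm in $\{\chi_1\le0,\dots,\chi_{j-1}\le0\}$ has $0\le\tau\le2$.*

*(iii) For $j\le N$, we have $\chi_j(\omega_j)\ge1$ and $\chi_j(\omega_j)>\chi_{j'}(\omega_j)$ for all $j'\ne j$.*

*Proof.* **1) Parameters.** Choose the integer $H\ge4$ for which $T=\alpha^22^{-8-H}$ satisfies $5/T\le W<10/T$. Let $k\le m$ be the largest positive integer such that $h:=H-3k\ge2^{k-1}$. Define
$$h_l=\lceil h2^{l+1-k}\rceil,\qquad T_l=\alpha^22^{-3l-11-h_l}\qquad(0\le l<k),$$
so that $T_{k-1}=T$. Put
$$d_l=2^{l+2}T_{l-1},\quad r_l=T_{l-1}/T_l\quad(1\le l<k),\qquad d_k=T,\quad r_k=\alpha^2/(2T).$$
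All $r_l$ and $d_l/T_{l-1}$ are integers. For $1\le l<k$ we have $h_{l-1}+l\le h_l\le2h_{l-1}$. These inequalities give $r_l\ge2^{l+3}$ and $d_l^2/T_l\le\alpha^22^{-l-1}$. Hence
$$d_{l+1}\le T_{l-1}\le d_l\quad(1\le l<k),\qquad \sum_{l=1}^k\frac{r_ld_l^2}{T_{l-1}}\le\alpha^2.\tag{7}$$

**2) The tree.** Take an ordered rooted tree of depth $k$ in which each node of level $l-1$ has $r_l$ children. Let $N$ be its number of nodes. It has $\alpha^42^{-12-h_0}T^{-2}$ leaves.

If $k=m$, then $2^{-h_0}\ge\frac12T^{2^{1-m}}$, because $2^{-h}\ge T$. If $k<m$, then $H<3(k+1)+2^k\le2^{k+2}$, so $h_0\le8$. In both cases the lower bound on $N$ follows. The upper bound holds because $N$ is at most twice the number of leaves.

Assign the interval $[1,1+T_0]$ to the root. For $l<k$, divide the interval of each node of level $l-1$ among its children, in order, into pieces of length $T_l$. A leaf receives the whole interval of its parent. The last leaf of each parent is called *closing*.

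Index the coordinates of $u$ by the nodes. Suppose $\nu$ has level $l\ge1$ and its parent's interval starts at $t'$. Define
$$\beta_\nu=t'+d_l,\qquad \varphi_\nu(\omega)=\beta_\nu-\tau-\alpha u_\nu,$$
omitting the term $\alpha u_\nu$ if $\nu$ is closing. By (7), every proper descendant $\nu'$ of $\nu$ satisfies
$$\beta_{\nu'}\le t'+2T_{l-1}\le\beta_\nu.\tag{8}$$
In particular, $1\le\beta_\nu\le1+d_1\le2$ for every nonroot node.

Let $\nu|i$ denote the ancestor of $\nu$ at level $i$. Put $\lambda_l=(2-2^{-l})/d_l$, so that $2\le\lambda_1\le\dots\le\lambda_k\le2/T$. Define
$$\chi_{\rm root}=2\lambda_k(1-\tau),\qquad \chi_\nu=\lambda_l\Bigl(\varphi_\nu-\sum_{i=1}^{l-1}2^{-i-1}\varphi_{\nu|i}\Bigr).\tag{9}$$
The subtracted terms will keep an inequality satisfied until those of its ancestors have been added. Number the functions in depth-first order, with each parent before its children.

The coefficient of $-\tau$ is the same for all nodes of level $l$ and belongs to $[\lambda_l/2,\lambda_l]$. Grouping the root with level $k$, we see that these coefficients lie in $[1,4/T]$ and are covered by $k$ intervals $[w,4w]$. The bounds $b_j\le2$ and $\|a_j\|\le3\alpha$ follow from (8), (9) and $\sum_{i\ge1}2^{-i-1}=1/2$.

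**3) The projections.** Clearly $\omega_1=0$. Fix $2\le j\le N+1$. Call the first $j-1$ nodes *old* and the others *new*. Let $t$ be the maximum of $1$ and the numbers $\beta_\nu$ of the old closing leaves. If $j\le N$, then $t$ is the left endpoint of the interval of node $j$. Old intervals start no later than $t$, and new intervals start no earlier.

We claim that $\omega_j$ is the point with
$$\tau=t,\qquad u_\nu=(\beta_\nu-t)_+/\alpha\quad\text{for old nonroot }\nu,$$
and all other coordinates zero. At this point,
$$\varphi_\nu=-(t-\beta_\nu)_+\quad(\nu\text{ old}),\qquad \varphi_\nu=\beta_\nu-t\quad(\nu\text{ new}).\tag{10}$$
For old $\nu$, (8) gives $\varphi_\nu\le\varphi_{\nu|i}\le0$. Thus $\chi_\nu\le0$, and the point is feasible.

Conversely, let $\omega$ satisfy all old inequalities. Induction on the level in (9) gives $\varphi_\nu(\omega)\le0$ for all old nonroot nodes. Therefore $\tau\ge t$ and
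$$\|\omega\|^2\ge\Phi(\tau):=\tau^2+\alpha^{-2}\sum_{\nu\text{ old, nonroot}}(\beta_\nu-\tau)_+^2.$$
If an old node of level $l$ has $\beta_\nu>t$, its parent's interval starts in $(t-d_l,t]$. There are at most $r_ld_l/T_{l-1}$ such nodes, and each has $\beta_\nu-t\le d_l$. By (7), $\Phi'(t)\ge2(t-1)\ge0$. Since $\Phi$ is convex, $\|\omega\|^2\ge\Phi(t)$. The proposed point attains this value, which proves the claim and (ii).

**4) The most violated inequality.** At $\omega_1=0$, the root has value $2\lambda_k$, and no other function has a larger value.

Let $2\le j\le N$. Consider a new node $\nu$ of level $l$ whose parent is old. By the depth-first order, this parent is a proper ancestor of node $j$. Its interval $[t',t'+T_{l-1}]$ contains $t$. All proper nonroot ancestors of $\nu$ are old and have $\beta\ge t$, so their functions $\varphi$ vanish at $\omega_j$. Hence
$$\chi_\nu(\omega_j)=(2-2^{-l})\Bigl(1-\frac{t-t'}{d_l}\Bigr)\in[\,2-2^{1-l},\ 2-2^{-l}\,].\tag{11}$$
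Here we used $(t-t')/d_l\le2^{-l-2}$ for $l<k$, and $t=t'$ for $l=k$.

Among these nodes, node $j$ has the greatest level. Those at the same level are its siblings and have the same value. By (11), node $j$ has the largest value among them, and this value is at least $1$.

Every other new node $\nu'$ is a proper descendant of such a node $\nu$. By (10), the functions $\varphi$ of all nonroot ancestors of $\nu'$ are nonnegative at $\omega_j$. Since $2^{-l-1}d_l=2T_{l-1}$, (8) gives
$$\varphi_{\nu'}(\omega_j)-2^{-l-1}\varphi_\nu(\omega_j)\le-(1-2^{-l-1})(t-t')\le0.$$
Thus $\chi_{\nu'}(\omega_j)\le0$. The old functions are also nonpositive. This proves (iii), except that ties may occur.

Finally, multiply $\chi_j$ by $1+1/(4j)$. This preserves the half-spaces, resolves every tie in favor of the earlier index, and gives (i). ∎

These inequalities can be placed near the first trial point of a cycle.

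**Lemma 5.** *Let $f_0$ be convex and $\eta$-Lipschitz on $\mathbb R^n$. Let $Q$ be a compact convex set of diameter at most $R$, let $x\in Q$ and $s\in\partial f_0(x)$, and put $\ell(y)=f_0(x)+\langle s,y-x\rangle$. Suppose that $y_0=x-s/\mu$ has distance $D>0$ from $Q$. Let $e$ be the unit vector from $y_0$ toward its projection onto $Q$.*

*There are $c,C>0$, depending only on $\eta,\mu,R,D$, with the following property. For every $m$, if $\zeta\ge C$ and $n\ge C\zeta^2$, there are $N\ge c\zeta^{p_m}$ affine functions $\ell_0,\dots,\ell_{N-1}$ such that:*

*(i) Each $\ell_i$ is smaller than $\ell$ on $Q$. Their gradient norms are at most $\zeta$ and are covered by at most $m$ intervals $[Z,8Z]$ with $Z\ge\eta$.*

*(ii) Run a cycle on $f=\max\{f_0,\ell_0,\dots,\ell_{N-1}\}$ with center $x$ and $s(x)=s$, omitting Step 3. For $i<N$, the only active piece at $y_i$ is $\ell_i$, and $f(y_i)\ge f(x)+2\eta^2/\mu$.*

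*(iii) In this cycle, $\langle e,y_i-y_0\rangle\le D/2$ for $i\le N$, and $\max_i\ell_i(y_N)\le\ell(y_N)$.*

*Proof.* Put $\beta=D/4$ and $V=3\eta^2/\mu$. Since $D\le\eta/\mu$, we have $V/\beta\ge12\eta$ and $V\ge2\mu\beta^2$. Choose a power of two $\alpha$ with $3\alpha\le1/4$ and $3\alpha R\le\beta$. Apply Lemma 4 with $W=3\beta\zeta/(4V)$.

Use orthonormal coordinates whose $\tau$-axis points along $e$, and let the $\chi_j$ ignore any extra coordinates. Define
$$\ell_i(y)=\ell(y)+V\chi_{i+1}\bigl((y-y_0)/\beta\bigr).$$
For $y\in Q$, the argument of $\chi_{i+1}$ has $\tau\ge4$ and $\|u\|\le R/\beta$. Hence $\chi_{i+1}<0$ there. Moreover,
$$\tfrac{11}{12}Vw_{i+1}/\beta\le\|\nabla\ell_i\|\le\tfrac43Vw_{i+1}/\beta.$$
This proves (i). In particular, $f=f_0$ near $Q$.

Suppose that the first $i$ null steps have added $\ell_0,\dots,\ell_{i-1}$. In the variable $\omega=(y-y_0)/\beta$, Step 2 minimizes
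$$\tfrac12\mu\beta^2\|\omega\|^2+VP(\omega),\qquad P=\max\{0,\chi_1,\dots,\chi_i\}.$$
Since $w_j\ge1$, the point $\omega+P(\omega)e$ satisfies the first $i$ inequalities. The projection property and Lemma 4(ii) give
$$\tfrac12\|\omega\|^2-\tfrac12\|\omega_{i+1}\|^2\ge\langle\omega_{i+1},\omega-\omega_{i+1}\rangle\ge-2P(\omega).$$
As $V\ge2\mu\beta^2$, it follows that $y_i=y_0+\beta\omega_{i+1}$.

The proof of (3) used only the bound on the subgradient at the center, so $\|y_i-x\|\le\eta/\mu$. Consequently,
$$f_0(y_i)\le\ell(y_i)+2\eta^2/\mu<\ell(y_i)+V.$$
For $i<N$, Lemma 4(iii) now shows that $\ell_i$ is the only active piece. Also $f(y_i)\ge\ell(y_i)+V\ge f(x)+2\eta^2/\mu$, so this step is null and adds $\ell_i$. Induction proves (ii), and the formula for $y_i$ proves (iii). ∎

**Corollary 1.** *In Lemma 5, suppose $Q=\{y:f_0(y)\le f_0(x)\}$ and $\bar\xi<\mu D^2/8$. Then $f$ has the same level set $Q$ and coincides with $f_0$ near it. Yet $\pi(x,\bar\xi,\theta,\mu)$, with $s(x)=s$, begins with at least $c\zeta^{p_m}$ null steps.*

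*Proof.* We have $f\ge f_0$, with equality near $Q$. By Lemma 5(iii), $\|y_i-x\|\ge D/2$. Thus $\delta_i\ge q(y_i)>\bar\xi$, and Step 3 does not interrupt the cycle. ∎

**Remark 2.** These null steps occur before any relaxation method is called or any plane is discarded. They therefore affect every mixed algorithm, and also the method that keeps all planes. Under (1), the choice $f_0(y)=\eta\|y\|$ and $x=z_0$, with $\|z_0\|=\Delta/\eta$, gives such a problem in $\mathcal P_m(\zeta)$.

We turn to the complete method of [1]. It computes
$$z_{t+1}=\pi(z_t,\kappa\sigma^t,\theta,\mu),\qquad t=0,1,\dots\tag{12}$$
The values of $f$ at successive centers do not increase, so every center belongs to $S$.

**Theorem 2.** *For every problem in $\mathcal P_m(\zeta)$, every $\varepsilon>0$ and every choice of the points $x'$, method (12) reaches a center that is an $\varepsilon$-solution within*
$$C(\varepsilon^{-3}+\zeta^{p_m}\varepsilon^{-1})$$
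*iterations.*

*Proof.* For $a=2^j\varepsilon<\eta\rho$, $j\ge0$, consider the cycles with $a<E\le2a$. By (4), each one ending in a serious step decreases $f$ by at least $\theta c_0a^2$. There are at most $C/a$ of these.

Each one ending in Step 3 corresponds to a different $t$ with $\kappa\sigma^t\ge c_0a^2$. Their number is also at most $C/a$. By Theorem 1, all cycles in this range contain at most $C(a^{-3}+\zeta^{p_m}a^{-1})$ iterations. Summation over $j$ proves the assertion. ∎

**Theorem 3.** *Assume (1). There are constants $c,\varepsilon_0>0$ with the following property. For every $m$, every $\zeta\ge\max\{1,\eta\}$ and every $0<\varepsilon\le\varepsilon_0$, there is a problem in $\mathcal P_m(\zeta)$ on which method (12), with $x'=y_i$, makes at least*
$$c(\varepsilon^{-3}+\zeta^{p_m}\varepsilon^{-1})$$
*iterations before any center or trial point is an $\varepsilon$-solution. Its dimension is $O(\varepsilon^{-2}+\zeta^2)$.*

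*Proof.* Put $h=\min\{\eta/(2\mu),\rho/7\}$. The iterates for $\mu h^2f(z/h)$ with parameters $\mu,\kappa$ are $h$ times the iterates for $f$ with parameters $1,\kappa/(\mu h^2)$. By (1), it therefore suffices to treat $\mu=1$, $\eta=2$, $\rho=7$, $\Delta=1/4$ and arbitrary $\kappa$.

Let $\gamma=2\varepsilon\le1/16$. We use functions of $z=(r,x)\in\mathbb R\times\mathbb R^n$ of the form
$$f(r,x)=\max\{\gamma r+\psi(x),\ \|(r,x)\|-3\},\qquad z_0=(0,e_1/4),$$
where $e_1$ is the first coordinate vector. There are two choices of $\psi$.

1) For sufficiently large $\zeta$, let $\psi$ be the function given by Lemma 5 for $f_0(x)=|x_1|$, with Lipschitz constant $1$, center $0$, subgradient $e_1$, slope bound $\zeta/2$, and
$$Q=\{x:x_1\ge-3/4,\ \|x\|\le4\}.$$
Here $e=e_1$ and $D=1/4$. The oracle for $\psi$ returns $e_1$ at $0$ and the gradient of an active affine piece elsewhere.

A cycle for $\psi$ centered at $0$ first makes $N\ge c\zeta^{p_m}$ null steps. By Lemma 5(iii), the only active piece at the next trial point is $-x_1$. Once it is added, the model lies between $|x_1|$ and $\psi$, so the following trial point is $0$. At all earlier trial points $\psi\ge7/8>\gamma^2$.

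2) Put $M=\lceil\gamma^{-2}\rceil-1$. Choose $a_1,\dots,a_M$ orthogonal to $e_1$, with $\|a_l\|^2=1-1/M$ and $\langle a_l,a_j\rangle=-1/M$ for $l\ne j$. They are obtained by subtracting the mean from $M$ orthonormal vectors. Let
$$\psi(x)=\max\{|x_1|,\langle a_1,x\rangle,\dots,\langle a_M,x\rangle\}.$$
The oracle returns the active $a_l$ of least index whenever there is one.

In a cycle centered at $0$, the model formed by $a_1,\dots,a_j$ gives the trial point $-(a_1+\dots+a_j)/j$. For $j<M$, the value there is $1/M>\gamma^2$, and the oracle returns $a_{j+1}$. For $j=M$, the trial point is $0$.

For $f$, use the oracle induced by that of $\psi$ whenever the first term of the maximum is active. Otherwise, return a subgradient of the second term.

In both cases $\psi\ge|x_1|$, $f(z_0)=1/4$ and $f^*\le f(-2,0)=-2\gamma$. On $S$ we have $\|(r,x)\|\le13/4$ and $|x_1|\le1/2$. In the first case this implies $x\in Q$, so the steep pieces are inactive on $S$. Hence (A1) holds in both cases. Conditions (A2) and (A3) follow from Lemma 5(i) in the first case, since the extra coordinate increases a gradient norm by at most $\gamma$. In the second case, all subgradients have norm at most $2$.

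No point with $r\ge-1$ is an $\varepsilon$-solution, because its value is at least $-\gamma\ge f^*+2\varepsilon$. When $-1\le r\le0$ and $\|x\|\le5/4$, the first term of $f$ is strictly larger than the second. In this region Step 2 separates: the $r$-coordinate is that of the center minus $\gamma$, and the $x$-coordinate is the trial point for $\psi$. The latter stays within distance $1$ of the center's $x$-coordinate.

Starting from $z_0$, the trial points are $(-\gamma,-3e_1/4)$ and $(-\gamma,0)$. Starting from $(r,0)$ with $-1+\gamma\le r\le0$, they follow the sequences described above and end at $(r-\gamma,0)$.

In each sequence, every trial point except the last is strictly worse than the center. An earlier stop in Step 3 therefore leaves the center unchanged. At the last point the model is exact, and the value is strictly smaller than at the center. This point becomes the next center through either Step 3 or Step 4.

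Thus $\lfloor1/\gamma\rfloor$ complete cycles precede any $\varepsilon$-solution. All but the first have at least $N$ iterations in case 1 and at least $M$ in case 2. This gives the lower bounds $c\zeta^{p_m}\varepsilon^{-1}$ and $c\varepsilon^{-3}$. Choose the example with the larger bound. If $\zeta$ is below the constant threshold required in case 1, case 2 alone suffices. ∎

In the first example, the method learns the same steep planes again in every cycle. One stored plane prevents such repetition on every problem of the class. If a cycle ends at iteration $I$, its *aggregate plane* is
$$\bar\ell(y)=\hat f_I(y_I)+\mu\langle x-y_I,y-y_I\rangle.$$
The optimality condition in Step 2 gives $\bar\ell\le\hat f_I\le f$.

**Theorem 4.** *Modify method (12) so that, in every cycle after the first, $\hat f_0$ is the maximum of the linearization at the center and the aggregate plane of the preceding cycle. For every problem in $\mathcal P_m(\zeta)$, every $\varepsilon>0$ and every choice of the points $x'$, an $\varepsilon$-solution is reached within*
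$$C(\varepsilon^{-3}+\zeta^{p_m})$$
*iterations.*

*Proof.* Let $x$ and $x^+$ be successive centers, and let $\delta_0^+$ be the first value of $\delta$ in the cycle at $x^+$. We have
$$\bar\ell(x)=f(x)-\delta_I+q(y_I),\qquad\|\nabla\bar\ell\|^2=2\mu q(y_I)\le2\mu\delta_I.$$
Since $f(x^+)\le f(x)$ and $\|x^+-x\|\le\rho$,
$$\delta_0^+\le f(x^+)-\bar\ell(x^+)+\frac{\|\nabla\bar\ell\|^2}{2\mu}\le\delta_I+\rho\sqrt{2\mu\delta_I}.$$
Choose a constant $\xi'>0$ with $\xi'+\rho\sqrt{2\mu\xi'}\le\xi_*$. A cycle starting with $\delta_0\ge\xi_*$ must then be the first cycle or follow one with $\delta_I\ge\xi'$.

At most $\eta\rho/(\theta\xi')$ cycles with $\delta_I\ge\xi'$ end in a serious step. Those ending in Step 3 correspond to distinct $t$ with $\kappa\sigma^t\ge\xi'$. Hence at most $C$ cycles start with $\delta_0\ge\xi_*$.

By Theorem 1, only these cycles contribute a term $C\zeta^{p_m}$. The terms $CE^{-2}$ sum to at most $C\varepsilon^{-3}$, as in Theorem 2. ∎

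**Remark 3.** If $\eta$ is known, the dependence on $\zeta$ can be removed by normalizing the cuts, in the spirit of [7]. Whenever $\|g_i\|>\eta$, put $u=g_i/\|g_i\|$ and use
$$\tilde\ell_i(y)=f(z_0)+\eta\langle u,y-y_i\rangle$$
instead of $\ell_i$.

To check that $\tilde\ell_i\le f$, note that $f(y_i)>f(z_0)$. If $\langle u,y-y_i\rangle\ge0$, then $\tilde\ell_i(y)\le\ell_i(y)$. If this product is negative and $y\notin S$, then $\tilde\ell_i(y)<f(z_0)<f(y)$. If $y\in S$, the ray from $y$ in direction $u$ reaches the boundary of $S$ within distance $\langle u,y_i-y\rangle$, and the Lipschitz bound on $S$ gives the inequality.

Since $\tilde\ell_i(y_i)-\hat f_i(y_i)\ge\delta_i$, the proof of (5) gives $\delta_i-\delta_{i+1}\ge c\delta_i^2$ at every null step. By (4) and Lemma 2, each cycle has at most $CE^{-2}$ iterations. The total is at most $C\varepsilon^{-3}$.

## 4 Conclusion

With the data of Sect. 2 fixed subject to (1), and in unrestricted dimension, the method of [1] has worst-case complexity
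$$\Theta\bigl(\varepsilon^{-3}+\zeta^{2-2^{1-m}}\varepsilon^{-1}\bigr)$$
for small $\varepsilon$, uniformly in $m$ and $\zeta$. Without a restriction on the orders of magnitude of the subgradients, this is $\Theta(\varepsilon^{-3}+\zeta^2\varepsilon^{-1})$. The upper bound covers all mixed algorithms. The lower bound is attained without relaxation steps, for a specified choice of subgradients.

When $\zeta^{p_m}\ge\varepsilon^{-3}$, complete discarding makes the worst case slower by a factor of order at least $1/\varepsilon$ than keeping one aggregate plane. The dimensions of our examples grow with $\zeta$ and $1/\varepsilon$, and we do not claim sharpness in a fixed dimension.
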